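\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bT}{\boldsymbol{\mathcal{T}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\rk}{\mathrm{rank}_S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{\Large A Linear-Algebra Proof of Low-Rank Tensor Recovery\\
from Symmetric Rank-One Measurements}
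\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K{\i}z{\i}lda\u{g} proved that more than $2\ell^2rd$ symmetric rank-one measurements with log-concave entries almost surely determine every order-$\ell$ tensor on $\R^d$ of symmetric rank at most $r$. We give a proof that takes about a page and starts from first principles. Counting monomials produces a polynomial identity among the measurements, and reading off one coefficient of this identity shows that recovery can fail only on the zero set of a fixed nonzero polynomial. The argument uses neither the covering and anti-concentration estimates of the original proof nor the dimension theory of algebraic or semialgebraic sets behind the other known approaches. It needs only $2rd+1$ measurements, with entries from any distribution without atoms. A more careful count extends it to discrete distributions.

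\medskip
\emph{Keywords:} Tensor recovery, symmetric rank, identifiability, annihilating polynomials, polynomial networks.
\end{abstract}

\tableofcontents

\section{Introduction}
Low-rank tensors describe multi-way interactions with few parameters. An order-$\ell$ tensor on $\R^d$ has $d^\ell$ entries, whereas a sum of $r$ symmetric rank-one tensors is specified by about $rd$ numbers. One therefore expects that on the order of $rd$ measurements identify it. The main theorem of~\cite{Kiz25} confirms this for an unknown tensor $\bT^*\in\R^{d\times\cdots\times d}$ observed through
\begin{equation}\label{eq:data}
Y_i=\ip{\bT^*}{\bX_i^{\otimes\ell}},\qquad i=1,\dots,N.
\end{equation}
The purpose of this paper is to give an elementary proof of that theorem.

\paragraph{Symmetric Rank-One Measurements}
For $\bx\in\R^d$, the tensor $\bx^{\otimes\ell}$ has entries $\bx(i_1)\cdots\bx(i_\ell)$. Hence $Y_i$ is the value of the polynomial $\bx\mapsto\ip{\bT^*}{\bx^{\otimes\ell}}$ at the random point $\bX_i\in\R^d$.

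\paragraph{Distributional Assumption}
The $Nd$ entries of $\bX_1,\dots,\bX_N$ are drawn independently from a distribution $\cD$ on $\R$. In~\cite{Kiz25}, $\cD$ has a log-concave density. Our main theorem asks only that $\cD$ be \emph{atomless}, meaning that each single point has probability zero.

\paragraph{Low Symmetric Rank Tensors}
The symmetric rank $\rk(\bT)$ is the least $s\ge1$ for which $\bT=\sum_{j\le s}\lambda_j\bv_j^{\otimes\ell}$ with $\lambda_j\in\R$ and $\bv_j\in\R^d$, and it is infinite if there is no such $s$. All that is known about $\bT^*$ is that $\rk(\bT^*)\le r$.

\subsection{Connections to Polynomial Networks}
A two-layer network of width at most $r$ with activation $t\mapsto t^\ell$ computes a function
\begin{equation}\label{eq:network}
f(\bx)=\sum_{j\le r}\lambda_j\ip{\bv_j}{\bx}^\ell
=\Bigl\langle\sum_{j\le r}\lambda_j\bv_j^{\otimes\ell},\,\bx^{\otimes\ell}\Bigr\rangle .
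\end{equation}
Recovering $\bT^*$ from~\eqref{eq:data} thus amounts to identifying such a function from $N$ noiseless examples, which is one of the motivations given in~\cite{Kiz25}.

\paragraph{Notation}
The parameters $d,\ell,r$ are arbitrary positive integers, and $[N]=\{1,\dots,N\}$. The bracket $\ip{\cdot}{\cdot}$ is the sum of the entrywise products, with no conjugation when the entries are complex. We write $\bx,\bx_1,\dots,\bx_N$ for $d$-tuples of variables and $\bX_1,\dots,\bX_N$ for the sample points. A polynomial is called nonzero if at least one of its coefficients is nonzero.

\section{Main Results}
As in~\cite{Kiz25}, the estimator is the rank minimization program
\begin{equation}\label{eq:program}
\min_{\bT\in\R^{d\times\cdots\times d}}\ \rk(\bT)
\qquad\text{subject to}\qquad
\ip{\bT}{\bX_i^{\otimes\ell}}=Y_i,\quad i\in[N].
\end{equation}
We say that it \emph{recovers} $\bT^*$ if $\bT^*$ is its only minimizer for the data~\eqref{eq:data}.

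\begin{theorem}\label{thm:main}
Let $\cD$ be atomless and $N>2rd$. Almost surely, \eqref{eq:program} recovers every $\bT^*$ with $\rk(\bT^*)\le r$ simultaneously.
\end{theorem}

Sections~\ref{sec:road} and~\ref{sec:proof} contain the entire proof.

Theorem~\ref{thm:main} includes \cite[Theorem~2.1]{Kiz25}, which has the same conclusion when $\cD$ has a log-concave density and $N\ge Crd$ for some $C>2\ell^2$. Indeed, such a $\cD$ is atomless, and $Crd>2rd$ for every $\ell\ge1$. In particular, the factor $\ell^2$ discussed in \cite[Remark~4.8]{Kiz25} is not needed. The smaller sample size can also be deduced from existing results in algebraic geometry (see Section~\ref{sec:prior}); our contribution is the proof.

\paragraph{Implications for Neural Networks}
In the language of~\eqref{eq:network}, the result reads as follows; compare \cite[Theorem~2.2]{Kiz25}.

\begin{theorem}\label{thm:nn}
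Let $\cD$ be atomless and $N>2rd$. Almost surely, any two functions of the form~\eqref{eq:network} that agree at $\bX_1,\dots,\bX_N$ agree on all of $\R^d$.
\end{theorem}

\subsection{Discrete Measurements}
The lower bound in \cite[Theorem~2.5]{Kiz25} concerns entries in $[-B,B]\cap\mathbb{Z}$, a model to which the upper bound of that paper does not apply. Our argument extends to it when the atoms are small.

\begin{theorem}\label{thm:discrete}
Suppose that $\cD$ gives mass at most $p$ to each point and that $N\ge4rd$. With probability at least $1-244\,\ell^2rd^3p$, \eqref{eq:program} recovers every $\bT^*$ with $\rk(\bT^*)\le r$ simultaneously.
\end{theorem}

For example, uniform entries in $[-B,B]\cap\mathbb{Z}$ succeed with high probability once $B$ is much larger than $\ell^2rd^3$. The proof is in Section~\ref{sec:discrete}, which is not needed for Theorem~\ref{thm:main}.

\subsection{Comparison with Prior Work}\label{sec:prior}

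\paragraph{Covering Arguments}
The proof in~\cite{Kiz25} builds on~\cite{ENP12,MHWG14} and takes a union bound over a net of unit-norm low-rank tensors. It relies on a covering number bound of Zhang and Kileel~\cite{ZK23}, on the Carbery--Wright inequality~\cite{CW01}, and on a second moment bound derived with orthogonal polynomials.

\paragraph{Dimension Counting}
A shorter route, once its background is granted, is to count dimensions. This was done by Heintz and Schnorr~\cite{HS80} for identity testing, by Sontag~\cite{Son02} for parameter identification, and by Balan, Casazza and Edidin~\cite{BCE06} for phase retrieval. The count can also be expressed through transcendence degrees of field extensions (cf.~\cite{Koi97}).

Two results of this kind are closest to ours, and each shows that $2rd+1$ generic measurements suffice. The first is the main theorem of Dym and Gortler~\cite{DG22}, applied to the tensors of symmetric rank at most $r$. It rests on the stratification and dimension theory of semialgebraic sets. The second is due to Gesmundo, Grosdos and Uschmajew \cite[Theorem~1.1]{GGU25}, and is applied to the point $\boldsymbol{0}$ in the Zariski closure of the tensors of symmetric rank at most $2r$. This is the simplest earlier proof we know in the literature. One bounds the dimension of the closure by the number of parameters, splits it into irreducible components, uses the theorem that a proper subvariety of an irreducible variety has smaller dimension, and repeats the last two steps after each measurement.

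Every such count begins with the fact that a family with $m$ parameters has dimension at most $m$. We keep only that fact, in the concrete form that more than $m$ polynomials in $m$ variables satisfy a relation, and we prove it by linear algebra. The rest of the theory is replaced by one comparison of coefficients. No closures, components, fibers or strata occur, and the only dimension we use is that of a vector space.

\paragraph{Annihilating Polynomials}
A relation among polynomials is known as an annihilator. Its existence and the counting proof in Section~\ref{sec:identity} are classical; see Perron~\cite{Per27}. Using a coefficient of an annihilator as a certificate also has precedents. Kayal~\cite{Kay09} and Guo, Saxena and Sinhababu~\cite{GSS18} study the constant term, whose nonvanishing rules out common zeros, and \cite[Lemma~5]{GSS18} uses leading coefficients to show that most fibers of a map are finite. In our problem the equations always have infinitely many common zeros, namely the decompositions of the zero tensor, and the task is to exclude all the others. We do so in Section~\ref{sec:coefficient} by taking a lowest nonzero coefficient and moving the sample points. We have not found this step in the literature.

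\section{The Road to Theorems~\ref{thm:main} and~\ref{thm:nn}}\label{sec:road}
The two theorems come from a deterministic statement about families of polynomials with $m$ parameters.

\begin{proposition}\label{prop:main}
Let $F(\bw,\bx)$ be a real polynomial in $m$ variables $\bw$ and $d$ variables $\bx$, and let $N>m$. There is a nonzero real polynomial $Q(\bx_1,\dots,\bx_N)$ with the following property. If $\bX_1,\dots,\bX_N\in\R^d$ satisfy $Q(\bX_1,\dots,\bX_N)\ne0$, then for every $\bw\in\CC^m$,
\[
F(\bw,\bX_i)=0\ \text{ for all } i\in[N]
\quad\Longrightarrow\quad
F(\bw,\bu)=0\ \text{ for all }\bu\in\R^d .
\]
\end{proposition}

Randomness enters only through the following standard form of the Schwartz--Zippel lemma~\cite{Sch80,Zip79}. In this section we need just the case $p=0$.

\begin{lemma}\label{lem:zero}
Let $Q$ be a nonzero real polynomial in $n$ variables, of degree at most $L$ in each. If $Z_1,\dots,Z_n$ are independent and none of them takes any single value with probability more than $p$, then $\PP[Q(Z_1,\dots,Z_n)=0]\le nLp$.
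\end{lemma}
\begin{proof}
The case $n=0$ is trivial. For $n\ge1$, view $Q$ as a polynomial in its last variable. By induction, its leading coefficient vanishes at $(Z_1,\dots,Z_{n-1})$ with probability at most $(n-1)Lp$. When it does not vanish, at most $L$ values of $Z_n$ are roots.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:nn}]
Apply Proposition~\ref{prop:main} to
\begin{equation}\label{eq:F}
F(\bw,\bx)=\sum_{j\le2r}\ip{\bw_j}{\bx}^\ell,
\qquad \bw=(\bw_1,\dots,\bw_{2r}),\qquad m=2rd .
\end{equation}
By Lemma~\ref{lem:zero}, $Q(\bX_1,\dots,\bX_N)\ne0$ almost surely. Fix a sample with this property.

Take any two tensors of symmetric rank at most $r$ with the same measurements, and write their difference as $\bT=\sum_{j\le2r}\lambda_j\bv_j^{\otimes\ell}$. Put $\bw_j=\mu_j\bv_j$, where $\mu_j\in\CC$ satisfies $\mu_j^\ell=\lambda_j$. Then $\ip{\bT}{\bx^{\otimes\ell}}=F(\bw,\bx)$. This polynomial in $\bx$ vanishes at every $\bX_i$, so it is the zero polynomial by Proposition~\ref{prop:main}. Since $\bT$ is symmetric, the coefficient of $\bx(i_1)\cdots\bx(i_\ell)$ in it is a positive multiple of $\bT_{i_1,\dots,i_\ell}$. Hence $\bT=\boldsymbol{0}$, and the two tensors coincide.

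By~\eqref{eq:network}, this proves Theorem~\ref{thm:nn}. It also shows that any $\bT^*$ with $\rk(\bT^*)\le r$ is the only feasible point of~\eqref{eq:program} of symmetric rank at most $r$, and so the only minimizer. This proves Theorem~\ref{thm:main}.
\end{proof}

The linear case suggests how to find $Q$. For $F(\bw,\bx)=\ip{\bw}{\bx}$ and $N=d+1$, Cramer's rule gives the identity
\[
\sum_{i\le d+1}(-1)^i\det(\bx_j:j\ne i)\,\ip{\bw}{\bx_i}=0,
\]
and any one of the determinants appearing as coefficients can serve as $Q$. For a general $F$, the values $F(\bw,\bx_i)$ satisfy an identity of higher degree, and we show that the coefficient of any term of lowest degree works.

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

\subsection{An Identity among the Measurements}\label{sec:identity}
Let $\ell\ge1$ bound the degree of $F$ in $\bw$, and fix an integer $k>(N\ell)^m$. Consider the $k^N$ products
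\[
\prod_{i\le N}F(\bw,\bx_i)^{\alpha_i},\qquad \ba\in\{0,\dots,k-1\}^N,
\]
as polynomials in $\bw$ over the field of real rational functions of $\bx_1,\dots,\bx_N$. Each has degree less than $N\ell k$, so they lie in the span of $(N\ell k)^m$ monomials. As $(N\ell k)^m<k^{m+1}\le k^N$, they are linearly dependent. Clearing denominators gives real polynomials $Q_{\ba}$, not all zero, such that
\begin{equation}\label{eq:identity}
\sum_{\ba}Q_{\ba}(\bx_1,\dots,\bx_N)\prod_{i\le N}F(\bw,\bx_i)^{\alpha_i}=0
\end{equation}
as a polynomial in $\bw,\bx_1,\dots,\bx_N$.

\subsection{Extracting a Lowest Coefficient}\label{sec:coefficient}
Among the indices $\bb$ with $Q_{\bb}\ne0$, choose one with the smallest sum $\beta_1+\dots+\beta_N$, and set $Q=Q_{\bb}$. Suppose that $\bw\in\CC^m$ and $\bX_1,\dots,\bX_N,\bu\in\R^d$ satisfy $F(\bw,\bX_i)=0$ for all $i$, but $F(\bw,\bu)\ne0$. We must show that $Q(\bX_1,\dots,\bX_N)=0$.

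Move each sample point toward $\bu$, using a separate variable for each: in~\eqref{eq:identity}, substitute this $\bw$ and
\[
\bx_i=\bX_i+t_i(\bu-\bX_i),\qquad i\in[N].
\]
Then $F(\bw,\bx_i)$ is a polynomial in $t_i$ alone which vanishes at $0$ but not at $1$. It therefore equals $t_i^{s_i}h_i(t_i)$ for an integer $s_i\ge1$ and a polynomial $h_i$ with $h_i(0)\ne0$.

Now take the coefficient of $t_1^{s_1\beta_1}\cdots t_N^{s_N\beta_N}$ in~\eqref{eq:identity}. If $\ba\ne\bb$ and $Q_{\ba}\ne0$, then $\alpha_i>\beta_i$ for some $i$, by the choice of $\bb$. The term indexed by $\ba$ is divisible by $t_i^{s_i\alpha_i}$, and $s_i\alpha_i>s_i\beta_i$, so it contributes nothing. Only the term indexed by $\bb$ remains, and we obtain
\[
Q(\bX_1,\dots,\bX_N)\prod_{i\le N}h_i(0)^{\beta_i}=0 .
\]
Since every $h_i(0)$ is nonzero, $Q(\bX_1,\dots,\bX_N)=0$. This proves Proposition~\ref{prop:main}, and with it Theorems~\ref{thm:main} and~\ref{thm:nn}.\qed

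\section{Discrete Measurements: Proof of Theorem~\ref{thm:discrete}}\label{sec:discrete}
Section~\ref{sec:coefficient} applies to any identity~\eqref{eq:identity} whose coefficients $Q_{\ba}$ are not all zero. It is thus enough to find one in which they have small degree.

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Let $F$ and $m=2rd$ be as in~\eqref{eq:F}. Further measurements only shrink the feasible set of~\eqref{eq:program}, which always contains $\bT^*$, so we may assume $N=2m$. Put $k=61\ell$ and $L=d\ell k$. We look for polynomials $Q_{\ba}$, $\ba\in\{0,\dots,k-1\}^N$, of degree less than $L$ in each of their $Nd$ variables. Then~\eqref{eq:identity} is a homogeneous linear system over $\R$ in $L^{Nd}k^{2m}$ unknown coefficients.

The left side of~\eqref{eq:identity} has degree less than $L+\ell k=L(1+1/d)$ in each entry of each $\bx_i$, and total degree at most $2m\ell k$ in $\bw$. Using $(1+1/d)^d\le e$ and $\binom{n}{m}\le(en/m)^m$, the number of equations is at most
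\[
(L+\ell k)^{Nd}\binom{2m\ell k+m}{m}
\le L^{Nd}e^{2m}(3e\ell k)^m
= L^{Nd}(3e^3\ell k)^m
< L^{Nd}k^{2m},
\]
where the last step holds because $3e^3<61$. The system therefore has a nonzero solution, and Proposition~\ref{prop:main} holds with a $Q$ of degree less than $L$ in each variable. As shown in Section~\ref{sec:road}, recovery succeeds whenever $Q(\bX_1,\dots,\bX_N)\ne0$. By Lemma~\ref{lem:zero}, the probability of failure is at most $NdLp=244\,\ell^2rd^3p$.
\end{proof}

\end{document}
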